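# A SHORT PROOF OF THE RADIUS THEOREMS FOR STRONG REGULARITY AND STRONG SUBREGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly metrically regular mapping between Banach spaces, the distance to the failure of that property, measured by the Lipschitz modulus of a perturbation, is the reciprocal of the regularity modulus. This formula, stated by Dontchev and Rockafellar in 2003, is given a short proof that needs no generalized derivatives, no variational principle and no condition on the geometry of the spaces. The same construction yields the corresponding formula for strongly subregular mappings. The additional assertion that affine perturbations of rank 1 suffice is proved in finite dimensions and shown to be false in general.

**Key Words.** Conditioning, strong metric regularity, strong metric subregularity, radius theorems, Lipschitz interpolation.

**AMS Subject Classification.** 49J53, 49K40, 90C31.

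## 1 Introduction

The sensitivity of a nonsingular linear system $Ax=y$ to errors in $y$ is measured by $\|A^{-1}\|$. By the Eckart-Young theorem [5], the same number locates the nearest singular matrix, which lies at distance $1/\|A^{-1}\|$ from $A$. Dontchev, Lewis and Rockafellar [1] carried this principle over to generalized equations $F(x)\ni y$, where $F:X\rightrightarrows Y$ is a set-valued mapping between Banach spaces. The role of $\|A^{-1}\|$ passes to the modulus $\operatorname{reg}F(\bar x\,|\,\bar y)$ of metric regularity.

The principal result of Dontchev and Rockafellar in [2], their Theorem 4.6, concerns a mapping $F$ that is *strongly* metrically regular at $\bar x$ for $\bar y$. It asserts that, in arbitrary Banach spaces,

$$\inf_{\substack{G:X\to Y\\ G(\bar x)=0}}\Big\{\operatorname{lip}G(\bar x)\;\Big|\;F+G\text{ not strongly metrically regular at }\bar x\text{ for }\bar y\Big\}=\frac1{\operatorname{reg}F(\bar x\,|\,\bar y)},\tag{1.1}$$

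and that affine mappings $G$ of rank 1 give the same infimum. Their Theorem 5.11 is the counterpart for strong metric subregularity.

The difficulty lies in the inequality "$\le$". The argument in [2] produces, for each neighborhood of $(\bar x,\bar y)$, an affine perturbation that creates two solutions in that neighborhood. That perturbation changes with the neighborhood, whereas a single one has to work in all of them. The journal version [3] claims equality only in finite dimensions; see the account in [7, Theorem 1.1]. In that setting (1.1) can be deduced from the radius theorem for metric regularity, which rests on the coderivative criterion [4, Theorems 6A.7 and 6A.8].

In infinite dimensions, Ioffe [8] determined the radius of metric regularity under Lipschitz perturbations for continuous single-valued mappings. The work closest to ours is that of Gfrerer and Kruger, who proved (1.1) when $X$ and $Y$ are Asplund spaces [7, Theorem 3.2]. They express the modulus through Fréchet $\varepsilon$-coderivatives, cancel a sequence of coderivatives by differentiable bumps on disjoint balls, and finish with a sum rule. A separate argument is needed when the centers of the balls coincide with $\bar x$. In [6, Theorem 5.11] they obtained the formula for strong subregularity under calm perturbations in all Banach spaces.

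We keep the device of bumps on disjoint balls, but use it to prescribe values instead of derivatives. The modulus directly supplies pairs of points in the graph of $F$ with $\|y-y'\|<r\|x-x'\|$, for any $r$ above its reciprocal. We move $y$ and $y'$ to the point that divides the segment between them in the ratio $\|x\|:\|x'\|$. With this choice, the triangle inequality shows that one $r$-Lipschitz mapping can make the move for infinitely many pairs. This proves (1.1) in all Banach spaces, a generality in which we have found no complete earlier proof.

The construction occupies Section 2. Sections 3 and 4 derive the two radius theorems, including the statement about rank 1 when $X$ and $Y$ are finite-dimensional. That one clause of [2] cannot be proved without a restriction, as a counterexample in Section 5 shows. The only outside results used are the contraction mapping principle and, for the rank 1 statement, compactness and the existence of norming functionals in finite dimensions.

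## 2 Background in Lipschitz Perturbations

Throughout, $X$ and $Y$ are real Banach spaces, and $\mathbb B_\delta$ is the closed ball of radius $\delta$ about the origin in either of them. We write $d(x,C)$ for the distance from $x$ to $C$, and use the conventions $1/0=\infty$ and $\inf\emptyset=\infty$. The Lipschitz and calmness moduli of $G:X\to Y$ at $\bar x$ are

$$\operatorname{lip}G(\bar x)=\limsup_{\substack{x,x'\to\bar x\\x\ne x'}}\frac{\|G(x)-G(x')\|}{\|x-x'\|},\qquad \operatorname{clm}G(\bar x)=\limsup_{\substack{x\to\bar x\\x\ne\bar x}}\frac{\|G(x)-G(\bar x)\|}{\|x-\bar x\|}.$$

Thus $\operatorname{clm}G(\bar x)\le\operatorname{lip}G(\bar x)$.

The first lemma uses cone-shaped functions, as in McShane's extension theorem [10]. Its estimate across two different balls also occurs in the proof of [7, Lemma 3.1].

**Lemma 2.1** (interpolation). *Let $r>0$, and let $D\subset X\times Y$ be such that any two distinct points $(a,b)$ and $(a',b')$ of $D$ satisfy*

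$$\|b\|+\|b'\|\le r\|a-a'\|.\tag{2.1}$$

*Then there is an $r$-Lipschitz mapping $G:X\to Y$ with $G(a)=b$ for all $(a,b)\in D$.*

**Proof.** For $p=(a,b)\in D$ define the $r$-Lipschitz mapping

$$g_p(x)=\max\{0,\ \|b\|-r\|x-a\|\}\,\frac b{\|b\|},$$

with $g_p=0$ if $b=0$. If $g_p(x)\ne0$ and $g_{p'}(x')\neq0$ for some $p'=(a',b')\ne p$, then (2.1) gives

$$\|g_p(x)\|+\|g_{p'}(x')\|\le r\big(\|a-a'\|-\|x-a\|-\|x'-a'\|\big)\le r\|x-x'\|.\tag{2.2}$$

The case $x=x'$ shows that the sum $G=\sum_{p\in D}g_p$ has at most one nonzero term at each point. For any $x$ and $x'$, either (2.2) applies or $G$ agrees with a single $g_p$ at both points. Hence $G$ is $r$-Lipschitz. Finally, $g_p(a)=b$, while $g_{p'}(a)=0$ for $p'\ne p$ by (2.1). □

**Proposition 2.2** (merging of values). *Let $(x_k,y_k)$ and $(x_k',y_k')$ tend to $(0,0)$ in $X\times Y$, with*

$$\|y_k-y_k'\|<r\|x_k-x_k'\|\quad\text{for all }k.\tag{2.3}$$

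*Then there is an $r$-Lipschitz mapping $G:X\to Y$ with $G(0)=0$ such that*

$$y_k+G(x_k)=y_k'+G(x_k')\quad\text{for infinitely many }k.$$

**Proof.** By (2.3) we have $x_k\neq x_k'$, so we can define

$$z_k=\frac{\|x_k'\|\,y_k+\|x_k\|\,y_k'}{\|x_k\|+\|x_k'\|},\qquad D_k=\big\{(x_k,\,z_k-y_k),\ (x_k',\,z_k-y_k')\big\}.$$

The two points of $D_k$ satisfy (2.1), because $\|z_k-y_k\|+\|z_k-y_k'\|=\|y_k-y_k'\|$. Moreover, each $(a,b)\in D_k$ has $\|b\|=c_k\|a\|$, where

$$c_k=\frac{\|y_k-y_k'\|}{\|x_k\|+\|x_k'\|}\le\frac{\|y_k-y_k'\|}{\|x_k-x_k'\|}<r.$$

A nonzero point of $D_k$ therefore satisfies (2.1) *strictly* when paired with the origin. It then satisfies (2.1) when paired with any point close enough to the origin, and so with both points of $D_l$ for all large $l$.

We can thus choose $k_1<k_2<\cdots$ inductively so that (2.1) holds for any two distinct points of

$$D=\{(0,0)\}\cup D_{k_1}\cup D_{k_2}\cup\cdots.$$

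The mapping $G$ from Lemma 2.1 has $G(0)=0$ and $y_k+G(x_k)=z_k=y_k'+G(x_k')$ for $k=k_1,k_2,\dots$. □

## 3 Strong Metric Regularity

**Definition 3.1** (strong metric regularity). *A mapping $F:X\rightrightarrows Y$ is metrically regular at $\bar x$ for $\bar y\in F(\bar x)$ if, for some $\kappa>0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,*

$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))\quad\text{for all }x\in U,\ y\in V.\tag{3.1}$$

*The infimum of such $\kappa$ is $\operatorname{reg}F(\bar x\,|\,\bar y)$. The regularity is strong if $U$ and $V$ can be chosen so that, in addition, $F^{-1}(y)\cap U$ has at most one element for each $y\in V$.*

After a translation we may take $\bar x=0$ and $\bar y=0$, and we do so in all proofs. Call $F$ *open at the origin* if $F(\mathbb B_\delta)$ is a neighborhood of $0$ for every $\delta>0$.

The next two facts are known [2, Theorems 4.2 and 4.3], and the contraction argument goes back to Robinson [11]. We prove them to keep the account self-contained.

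**Proposition 3.2** (characterization by a two-point inequality). *A mapping $F$ with $0\in F(0)$ is strongly metrically regular at $0$ for $0$ if and only if it is open at the origin and, for some $\kappa>0$,*

$$\|x-x'\|\le\kappa\|y-y'\|\quad\text{for all }(x,y),(x',y')\in\operatorname{gph}F\text{ near }(0,0).\tag{3.2}$$

*In that case $\operatorname{reg}F(0\,|\,0)$ is the infimum of such $\kappa$. For each such $\kappa$ there are $\varepsilon>0$ and a $\kappa$-Lipschitz mapping $s:\mathbb B_\varepsilon\to X$ with $s(0)=0$ and $s(y)\in F^{-1}(y)$.*

**Proof.** Suppose $F$ is strongly metrically regular and $\kappa>\operatorname{reg}F(0\,|\,0)$. Choose $\delta>0$ so that (3.1) and the uniqueness condition hold with $U=\mathbb B_{3\delta}$ and $V=\mathbb B_\delta$. Taking $x=0$ in (3.1) gives openness. Let $(x,y)$ and $(x',y')$ lie in $\operatorname{gph}F\cap(\mathbb B_\delta\times\mathbb B_\delta)$. All points of $F^{-1}(y)$ other than $x$ are outside $\mathbb B_{3\delta}$, so

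$$\|x-x'\|=d(x',F^{-1}(y))\le\kappa\|y-y'\|.$$

Conversely, suppose $F$ is open at the origin and (3.2) holds in $\mathbb B_\delta\times\mathbb B_\delta$. Choose $\varepsilon\in(0,\delta/3]$ with $\mathbb B_\varepsilon\subset F(\mathbb B_\delta)$. For $y\in\mathbb B_\varepsilon$, the set $F^{-1}(y)\cap\mathbb B_\delta$ consists of exactly one point $s(y)$, and $s$ is $\kappa$-Lipschitz with $s(0)=0$.

Let $\|x\|\le\min\{\delta,\kappa\varepsilon\}$, $\|y\|\le\varepsilon$ and $y'\in F(x)$. Then $\|x-s(y)\|\le\kappa\|y'-y\|$. Indeed, this is (3.2) if $\|y'\|\le\delta$, and otherwise $2\kappa\varepsilon$ lies between the two sides. Taking the infimum over $y'$ gives (3.1). □

**Proposition 3.3** (stability under small perturbations). *If $F$ is strongly metrically regular at $\bar x$ for $\bar y$, then so is $F+G$ for every $G:X\to Y$ with $G(\bar x)=0$ and $\operatorname{lip}G(\bar x)<1/\operatorname{reg}F(\bar x\,|\,\bar y)$.*

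**Proof.** Choose $\kappa>\operatorname{reg}F(0\,|\,0)$ and $\lambda>\operatorname{lip}G(0)$ with $\kappa\lambda<1$. If $(x,z)\in\operatorname{gph}(F+G)$ is near the origin, then so is $(x,z-G(x))\in\operatorname{gph}F$. For two such points, (3.2) gives

$$\|x-x'\|\le\kappa\|z-z'\|+\kappa\lambda\|x-x'\|.$$

Thus $F+G$ satisfies (3.2) with constant $\kappa/(1-\kappa\lambda)$.

For openness, take $s$ and $\varepsilon$ from Proposition 3.2. Let $\delta\in(0,\kappa\varepsilon]$ be so small that $G$ is $\lambda$-Lipschitz on $\mathbb B_\delta$, and let $\|z\|\le(\kappa^{-1}-\lambda)\delta$. For $x\in\mathbb B_\delta$ we have $\|z-G(x)\|\le\delta/\kappa\le\varepsilon$. Hence $x\mapsto s(z-G(x))$ is a contraction of $\mathbb B_\delta$ into itself, and its fixed point solves $z\in F(x)+G(x)$. Proposition 3.2 now applies to $F+G$. □

**Theorem 3.4** (radius theorem for strong metric regularity). *Let $X$ and $Y$ be Banach spaces, and let $F:X\rightrightarrows Y$ be strongly metrically regular at $\bar x$ for $\bar y$. Then (1.1) holds. When $X$ and $Y$ are finite-dimensional, affine mappings $G$ of rank 1 give the same infimum.*

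**Proof.** Proposition 3.3 gives "$\ge$", and this settles the case $\operatorname{reg}F(0\,|\,0)=0$. Otherwise, fix any $r>1/\operatorname{reg}F(0\,|\,0)$. By Proposition 3.2, condition (3.2) fails for $\kappa=1/r$. Hence $\operatorname{gph}F$ contains sequences $(x_k,y_k)$ and $(x_k',y_k')$ that tend to the origin and satisfy (2.3).

Take $G$ from Proposition 2.2, so that $G(0)=0$ and $\operatorname{lip}G(0)\le r$. For infinitely many $k$, the distinct points $x_k$ and $x_k'$ both belong to $(F+G)^{-1}(z_k)$, where $z_k=y_k+G(x_k)\to0$. Thus $F+G$ is not strongly metrically regular at $0$ for $0$. This proves (1.1).

In finite dimensions, pass to a subsequence along which

$$u_k=\frac{x_k-x_k'}{\|x_k-x_k'\|}\to u,\qquad v_k=\frac{y_k-y_k'}{\|x_k-x_k'\|}\to v.$$

Here $\|u\|=1$ and $\|v\|\le r$, and $v\ne0$ because (3.2) holds for some $\kappa$. Choose $x^*\in X^*$ with $\|x^*\|=\langle x^*,u\rangle=1$, and put $Ax=-\langle x^*,x\rangle v$. Then $A$ has rank 1, $\|A\|\le r$, and $v_k+Au_k\to0$. The points $(x_k,y_k+Ax_k)$ and $(x_k',y_k'+Ax_k')$ therefore show that $F+A$ violates (3.2) for every $\kappa$. □

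The operator $A$ is the familiar one from [2], here built from the limiting directions, as in the graphical derivative criteria of [4].

## 4 Strong Metric Subregularity

The one-point theory results from fixing the second point at the origin.

**Definition 4.1** (strong metric subregularity). *A mapping $F:X\rightrightarrows Y$ is metrically subregular at $\bar x$ for $\bar y\in F(\bar x)$ if, for some $\kappa>0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,*

$$d(x,F^{-1}(\bar y))\le\kappa\,d(\bar y,F(x)\cap V)\quad\text{for all }x\in U.$$

*The infimum of such $\kappa$ is $\operatorname{subreg}F(\bar x\,|\,\bar y)$. The subregularity is strong if, in addition, $\bar x$ is an isolated point of $F^{-1}(\bar y)$.*

When $0$ is isolated in $F^{-1}(0)$, we have $d(x,F^{-1}(0))=\|x\|$ for small $x$. Strong subregularity at $0$ for $0$ therefore means that, for some $\kappa>0$,

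$$\|x\|\le\kappa\|y\|\quad\text{for all }(x,y)\in\operatorname{gph}F\text{ near }(0,0),\tag{4.1}$$

and $\operatorname{subreg}F(0\,|\,0)$ is then the infimum of such $\kappa$.

**Theorem 4.2** (radius theorem for strong metric subregularity). *Let $X$ and $Y$ be Banach spaces, and let $F:X\rightrightarrows Y$ be strongly subregular at $\bar x$ for $\bar y$. Then*

$$\inf_{\substack{G:X\to Y\\ G(\bar x)=0}}\Big\{\operatorname{clm}G(\bar x)\;\Big|\;F+G\text{ not strongly subregular at }\bar x\text{ for }\bar y\Big\}=\frac1{\operatorname{subreg}F(\bar x\,|\,\bar y)},\tag{4.2}$$

*and the same holds with $\operatorname{lip}$ in place of $\operatorname{clm}$. When $X$ and $Y$ are finite-dimensional, affine mappings $G$ of rank 1 give the same infimum.*

**Proof.** Since $\operatorname{clm}\le\operatorname{lip}$, it suffices to prove "$\ge$" for $\operatorname{clm}$ and "$\le$" for $\operatorname{lip}$.

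Suppose $G(0)=0$ and $\operatorname{clm}G(0)<1/\operatorname{subreg}F(0\,|\,0)$. Choose $\kappa>\operatorname{subreg}F(0\,|\,0)$ and $\lambda>\operatorname{clm}G(0)$ with $\kappa\lambda<1$. For $(x,z)\in\operatorname{gph}(F+G)$ near the origin,

$$\|x\|\le\kappa\|z-G(x)\|\le\kappa\|z\|+\kappa\lambda\|x\|.$$

Thus $F+G$ satisfies (4.1) with constant $\kappa/(1-\kappa\lambda)$. This proves "$\ge$" and settles the case of zero modulus.

Now let $r>1/\operatorname{subreg}F(0\,|\,0)$. As (4.1) fails for $\kappa=1/r$, there are points $(x_k,y_k)\to(0,0)$ in $\operatorname{gph}F$ with $\|y_k\|<r\|x_k\|$. Apply Proposition 2.2 with $(x_k',y_k')=(0,0)$. The resulting $r$-Lipschitz mapping $G$ has $y_k+G(x_k)=0$ for infinitely many $k$. Hence $0$ is not isolated in $(F+G)^{-1}(0)$, which proves "$\le$".

In finite dimensions, construct $A$ from these sequences as in the proof of Theorem 3.4, with (4.1) ensuring $v\neq0$. Then $\|y_k+Ax_k\|/\|x_k\|\to0$ along the subsequence, so $F+A$ violates (4.1) for every $\kappa$. □

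Theorem 5.11 of [2] also admits mappings that are not strongly subregular, and its proof reads their modulus as $\infty$. With that reading, both sides of (4.2) vanish for such mappings, as the choice $G=0$ shows.

## 5 Affine Perturbations in Infinite Dimensions

Ioffe showed that linear perturbations need not realize the radius of metric regularity in Hilbert space; see [9, Theorem 5.61]. The following example shows that affine perturbations can fail entirely for the two strong properties. It refutes the rank 1 clauses of [2, Theorems 4.6 and 5.11] in the generality stated there.

**Example 5.1** (insufficiency of affine perturbations). *There is a mapping $F:\ell^2\rightrightarrows\mathbb R$ with closed graph, having $\operatorname{reg}F(0\,|\,0)=1$ and $\operatorname{subreg}F(0\,|\,0)\ge1/2$, such that $F+A$ is strongly metrically regular and strongly subregular at $0$ for $0$ for every continuous linear $A:\ell^2\to\mathbb R$.*

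**Detail.** Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Put $e(t)=e_n$ when $2^{-n}<|t|\le2^{1-n}$, and $e(t)=0$ for all other $t$. Define

$$s(y)=\int_0^ye(t)\,dt,\qquad F=s^{-1}.$$

The mapping $s$ is 1-Lipschitz, and it is isometric on each interval $[2^{-n},2^{1-n}]$. By Proposition 3.2, $F$ is strongly metrically regular with $\operatorname{reg}F(0\,|\,0)=1$. The $n$th coordinate of $s(2^{1-n})$ is $2^{-n}$, so $\operatorname{subreg}F(0\,|\,0)\ge1/2$.

For continuous linear $A$, the graph of $F+A$ consists of the points $(s(y),\psi(y))$, where

$$\psi(y)=y+As(y)=\int_0^y\big(1+Ae(t)\big)\,dt.$$

Since $Ae_n\to0$, the integrand is at least $1/2$ near $0$. There $\psi$ is continuous and strictly increasing, so $F+A$ is open at the origin. Moreover, for small $y$ and $y'$,

$$\|s(y)-s(y')\|\le|y-y'|\le2\,|\psi(y)-\psi(y')|.$$

A point $(x,z)$ of the graph near the origin has a small parameter $y=z-Ax$. Hence $F+A$ satisfies (3.2), and in particular (4.1), with $\kappa=2$. □

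For this $F$, the radii (1.1) and (4.2) are at most 2, but both become infinite when $G$ is required to be affine. Discontinuous linear mappings do not help, since their moduli are infinite.

## 6 Final Remarks

Both strong properties include a uniqueness requirement, and uniqueness can be destroyed by prescribing the values of a perturbation at countably many points. That is why Proposition 2.2 can replace the dual machinery of earlier proofs. Completeness enters the two radius theorems only once, in the contraction argument on $X$.

Ordinary metric regularity has no uniqueness requirement, and a mapping with double solutions can still be metrically regular. The present argument therefore does not recover the results of [7] on that property, and we make no claim about its radius outside Asplund spaces.
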